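# FINITE LENGTH AND CONVERGENCE OF ITERATES WITHOUT GRADIENT LIPSCHITZ CONTINUITY: THE LIMITS OF DETERMINISTIC METHODS AND A RANDOMIZED CAUTIOUS BFGS ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine when a minimization method can guarantee that its iterates converge to a single stationary point, and when it can guarantee that they have finite length. The objective on $\mathbb R^n$, $n\ge2$, is only assumed to be $C^1$ with a bounded initial level set, and it is accessed by queries at points or along lines. A deterministic method can guarantee finite length if and only if $n=2$. For $n\ge3$, the least $p$ for which it can guarantee finite $p$-variation is $n-1$, even for $C^\infty$ functions and with exact line searches. A deterministic method that sees only gradients and comparisons of function values cannot guarantee convergence at all, although it can if the gradient is locally Lipschitz. Randomization removes both obstacles: we give a randomized descent method, using only gradients and comparisons, whose iterates almost surely have finite length and a stationary limit. If the Hessian is positive definite and Hölder continuous at the limit, the method either terminates or eventually takes only BFGS steps and converges superlinearly. Our algorithms contain grid searches and are not claimed to be efficient. The impossibility results apply to methods of any cost.

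**Key words** cautious BFGS; nonconvex problems; convergence of iterates; finite length; Lipschitz continuity; randomization

**2020 MR Subject Classification** 90C26; 90C53; 90C60; 65K05

## 1 Introduction

This paper concerns the problem
$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1.1}$$
where $f$ is $C^1$ and may be nonconvex. We write $g=\nabla f$. The BFGS method moves along $-B_i^{-1}g$ and uses the step $s_i$ and the gradient difference $y_i$ to form
$$B_{i+1}=B_i-\frac{B_is_is_i^TB_i}{s_i^TB_is_i}+\frac{y_iy_i^T}{s_i^Ty_i}.\tag{1.2}$$
It can fail on nonconvex functions [2, 3]. Safeguards such as the cautious update of Li and Fukushima [4] restore the property
$$\liminf_{k\to\infty}\|g(x_k)\|=0\tag{1.3}$$
when $g$ is Lipschitz continuous.

Yuan, Zhao and Yu [1] raise two objections to this theory: it needs a Lipschitz gradient, and it produces accumulation points rather than a single limit. They propose a cautious projection method to address both. Their strongest global result [1, Theorem 3.9] gives $\|g(x_k)\|\to0$ when the matrices and their inverses are bounded. If stationary points are not isolated, this does not make $\{x_k\}$ converge. The question behind their work therefore remains: which methods can force the iterates themselves to settle when $g$ is merely continuous?

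The usual route to convergence of iterates is the finite length property
$$\sum_k\|x_{k+1}-x_k\|<\infty .\tag{1.4}$$
It holds for many descent methods under analyticity or the Kurdyka–Łojasiewicz (KL) inequality [5, 6]. Without such assumptions, particular methods are known to diverge [5, 7]. These examples leave open whether a better safeguard could succeed.

Lower bounds that apply to all methods have mostly concerned the cost of reaching a given accuracy [8–12]. The closest to ours is due to Chewi, Bubeck and Salim [11]. They show that, in one dimension with a Lipschitz gradient, randomization and function values each reduce the cost of finding a small gradient. We show that, for convergence of iterates, these resources decide whether the task is possible at all.

**Our Contributions** Let $n\ge2$, and consider $C^1$ functions with a bounded initial level set, in the query models of Section 2.

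⋆ For $n\ge3$, every deterministic method that satisfies (1.3) on coercive $C^\infty$ functions violates (1.4) on one of them, which has a unique stationary point. The same holds with finite $p$-variation in place of (1.4), for every $p<n-1$ (Theorem 4.3).

⋆ The exponent is sharp. A deterministic descent method always converges to a stationary point with finite $(n-1)$-variation, and hence with finite length in the plane (Theorem 3.6).

⋆ No deterministic method that uses only gradients and comparisons of values converges to a stationary point on all such functions (Theorem 4.7). One does if $g$ is locally Lipschitz or Hölder (Theorem 3.3). For these methods, the assumption questioned in [1] cannot simply be dropped.

⋆ With the same restricted information, a randomized grid search combined with cautious BFGS steps converges to a stationary point with $\sum_k\|x_{k+1}-x_k\|^p<\infty$ for every $p>0$, almost surely (Theorem 3.3). It is superlinear under the usual local assumptions (Theorem 3.5).

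## 2 Motivation and Background of the Algorithms

Throughout, $n\ge2$ and $x_0=0$. At step $k\ge1$, a *method* chooses a query based on the earlier answers, receives an answer, and declares an iterate $x_k$. Memory and computation are unrestricted. Repetitions $x_k=x_{k-1}$ are allowed; they account for trial evaluations and for termination. We use two oracles.

**Full oracle** A query is a point or a line. The answer is arbitrary, except that two functions that agree on a neighborhood of the query receive the same answer. This covers values, all existing derivatives, and all line searches, including exact ones.

**Ordinal oracle** A query is a point $z$, optionally accompanied by a line through $z$ when $n\ge3$. The answer consists of $g(z)$ and the ordering of the values of $f$ on the union of all points and lines queried so far. For $n\ge3$, this covers quasi-Newton and conjugate gradient methods with exact line search. It does not cover the Armijo test.

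For a nondecreasing $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$, define
$$\operatorname{Var}_\varphi=\sup_{k_0<k_1<\cdots}\ \sum_i\varphi(\|x_{k_{i+1}}-x_{k_i}\|).$$
We write $\operatorname{Var}_p$ when $\varphi(t)=t^p$. Thus $\operatorname{Var}_1$ is the length in (1.4).

The difficulty is that a method must commit to a location that later information may rule out. If it tries candidates in a fixed order, it may have to visit all of them. In a random order, it visits only logarithmically many on average, as in online algorithms for task systems [13]. Our first algorithm applies this idea at every scale.

A *cell of level* $l\ge1$ is a cube $Q=c_Q+[0,1/l!]^n$ with $c_Q\in\mathbb Z^n/l!$. For $l\ge2$, it is one of the $l^n$ children of a cell of level $l-1$. Fix an order on the cells of level 1 and an order on the children of each cell. This orders every level lexicographically. We speak of *random orders* when the orders on the sets of children are independent and uniformly distributed.

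Let $\mathcal Q_j$ be the family of level-$j$ cells in $[-j,j]^n$ with $f(c_Q)\le f(0)$. It is nonempty. For $Q\in\mathcal Q_j$, we estimate $f(c_Q)-f(0)$ by one of three rules, where $N_j=j^6(2j\cdot j!)^n$:

(a) $\hat f(Q)=f(c_Q)-f(0)$;

(b) $\hat f(Q)=N_j^{-1}\sum_{i=1}^{N_j}g(t_ic_Q)^Tc_Q$, where the $t_i$ are independent and uniform on $[0,1]$, and independent of the orders;

(c) the same sum with $t_i=i/N_j$.

**Algorithm 1** Randomized cautious BFGS algorithm

**Initialization** Set $x:=0$, $m:=1$ and $\mathcal K_0:=\emptyset$. The variable $x$ is the current iterate. Stop whenever $g(x)=0$.

**For** $j=1,2,\dots$ **do**

1. Let $\mathcal E_j=\{Q\in\mathcal Q_j\mid\hat f(Q)\le\min_{\mathcal Q_j}\hat f+1/j\}$.
2. Let $\mathcal K_j$ consist of the members of $\mathcal E_j$ that have a parent in $\mathcal K_{j-1}$. If there are none, *reset* by taking $\mathcal K_j:=\mathcal E_j$.
3. Let $z_j=c_Q$, where $Q$ is the first member of $\mathcal K_j$. If $f(z_j)<f(x)$, set $x:=z_j$.
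4. If $\|g(x)\|\le4^{-m}$, run *trial* $m$ as follows. Let $B_0$ be the symmetric part of the forward difference Jacobian of $g$ at $x$ with increment $2^{-m}$. End the trial if $B_0$ is not positive definite. Otherwise, for $i=0,1,\dots$, compute $s_i=-B_i^{-1}g(x)$ and $y_i=g(x+s_i)-g(x)$. If
$$f(x+s_i)<f(x),\qquad s_i^Ty_i>0,\qquad\|s_i\|+\|g(x)\|\le2^{-m-i},\tag{2.1}$$
set $x:=x+s_i$ and apply (1.2); if not, end the trial. When the trial ends, set $m:=m+1$.

**End for**

With rule (b) or (c), only ordinal queries at points are used. With fixed orders and rule (a) or (c), the algorithm is deterministic.

The second algorithm reduces deterministic movement by searching only on walls that separate the domain. Cutting along walls is used in [9, 10]. Space-filling curves and Lipschitz covering steps are classical tools of global optimization [14, 15].

For a cube $Q$, let $X(Q)$ be the union of its $n$ sections through the center parallel to its facets. Concatenating Hilbert curves and segments gives a surjection $\pi_Q:[0,1]\to X(Q)$ with
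$$\|\pi_Q(t)-\pi_Q(t')\|\le C_n\operatorname{diam}(Q)\,|t-t'|^{1/(n-1)}.\tag{2.2}$$

Fix a dense sequence $\{q_i\}$ in $\mathbb R^n$. Let $R_j$ be the least positive integer such that $(-R_j,R_j)^n$ contains every $q_i$ with $i\le j$ and $f(q_i)<f(0)$. Let $L_j$ be the least positive integer bounding $\|g(q_i)\|$ for all $q_i\in[-R_j,R_j]^n$ with $i\le j$.

**Algorithm 2** Deterministic wall search

**Initialization** Set $x:=0$.

**For** $j=1,2,\dots$ **do**

1. If $j=1$ or $(R_j,L_j)\ne(R_{j-1},L_{j-1})$, *restart* as follows. Stop if $g(x)=0$. Otherwise backtrack along $-g(x)$ to find $b$ with $f(b)<f(x)$, and set $Q:=[-R_j,R_j]^n$ and $t:=0$.
2. Set $z:=\pi_Q(t)$. Replace $b$ by a point of least value among $b$, $z$ and a finite $1/j$-net in $Q$. If $f(z)<f(x)$, set $x:=z$.
3. Increase $t$ by
$$\Delta=\left(\frac{f(z)-f(b)}{2C_nL_j\operatorname{diam}(Q)}\right)^{n-1}.$$
If now $t\ge1$, replace $Q$ by one of its $2^n$ half-size subcubes nearest to $b$, and set $t:=0$.

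**End for**

## 3 Global Convergence of the Algorithms

**Assumption 3.1** The function $f$ is $C^1$, and $S_0=\{x\mid f(x)\le f(0)\}$ is bounded.

Write $f^*=\min f$. Neither algorithm needs a bound on $S_0$ or on $g$ as input.

**Lemma 3.2** Let Assumption 3.1 hold and let $g(0)\ne0$. Use rule (a), rule (b), or, if $g$ is locally Hölder continuous, rule (c). Define $z_j$ for all $j$ by steps 1–3 of Algorithm 1. Then $\{z_j\}$ converges to a global minimizer, almost surely in case (b). With random orders, almost surely
$$\sum_j\|z_{j+1}-z_j\|^p<\infty\quad\text{for all }p>0.$$

**Proof** All points $tc_Q$, with $Q\in\mathcal Q_j$ and $t\in[0,1]$, lie in the compact set $\operatorname{conv}S_0$. Under (b), Chebyshev's inequality bounds the probability that some error on $\mathcal Q_j$ exceeds $j^{-2}$ by
$$C(2j\cdot j!)^nj^4/N_j=Cj^{-2}.$$
Under (c), the errors are $O(N_j^{-\nu})$ for some $\nu>0$. Thus the largest error on $\mathcal Q_j$ is $o(1/j)$, using the Borel–Cantelli lemma in case (b). From now on we condition on the estimates. The families $\mathcal K_j$ are then fixed and do not depend on the orders.

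A level-$j$ cell containing a global minimizer has $f(c_Q)\le f^*+C/j!$. Also $f^*<f(0)$. Hence, for large $j$, all such cells belong to $\mathcal E_j$, and $f(c_Q)\le f^*+2/j$ for every $Q\in\mathcal E_j$. In particular, $f(z_j)\to f^*$.

After a reset at a large index, the families $\mathcal K_j$ retain a nested chain of cells containing a minimizer. So there is a last reset, say at index $J$. Define the *lifetime*
$$\tau(Q)=\sup\{j\ge J\mid\mathcal K_j\text{ contains }Q\text{ or a descendant of }Q\},$$
with $\sup\emptyset=0$. For $Q$ of level $l$ and $j\ge\max\{J,l\}$, the family $\mathcal K_j$ contains $Q$ or a descendant exactly when $\tau(Q)\ge j$.

For such $j$, let $Q_{j,l}$ be the level-$l$ ancestor of the first member of $\mathcal K_j$. It is the first level-$l$ cell with lifetime at least $j$. As $j$ increases, it moves monotonically through a finite ordered set, so it is eventually constant. Since $z_j\in Q_{j,l}$, the sequence $\{z_j\}$ converges.

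Now use random orders. Call a level-1 cell *marked* if its lifetime is positive; there are finitely many. Call a deeper cell marked if its parent is marked and its lifetime strictly exceeds those of all earlier siblings. Every $Q_{j,l}$ is marked.

In a uniformly ordered list, the $i$th entry strictly exceeds all earlier entries with probability at most $1/i$. By independence of the orders, the number $M_l$ of marked cells of level $l$ satisfies
$$\mathbb E M_l\le M_1\prod_{i=2}^l(1+n\log i).\tag{3.1}$$

For $j\ge J$, charge the step $z_{j+1}-z_j$ to the least $l\le j$ with $Q_{j,l}\ne Q_{j+1,l}$. At most $M_l$ steps are charged to $l$. Each has length at most $C/(l-1)!$, because its endpoints share a cell of level $l-1$ if $l\ge2$, and lie in $S_0$ if $l=1$. An uncharged step has length at most $\sqrt n/j!$. Therefore
$$\sum_{j\ge J}\|z_{j+1}-z_j\|^p\le C^p\sum_{l\ge1}\frac{1+M_l}{((l-1)!)^p}.$$
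By (3.1) and the ratio test, the right side has finite expectation. Applying this to $p=1,\frac12,\frac13,\dots$ completes the proof. □

**Theorem 3.3** Let Assumption 3.1 hold. Run Algorithm 1 with rule (a), rule (b), or, if $g$ is locally Hölder continuous, rule (c). For any orders, $f(x_k)$ is nonincreasing and $\{x_k\}$ converges to a stationary point, almost surely in case (b). With random orders, almost surely
$$\sum_k\|x_{k+1}-x_k\|^p<\infty\quad\text{for all }p>0.\tag{3.2}$$

**Proof** We may assume that the algorithm does not stop. Monotonicity follows from the acceptance rules. By (2.1), the sum of the $p$th powers of the lengths of all accepted BFGS steps is at most $\sum_{m,i}2^{-p(m+i)}<\infty$.

If only finitely many $z_j$ are accepted, convergence and (3.2) follow. Otherwise, the distance from $x_k$ to the last accepted $z_j$ is at most the total length of the BFGS steps taken since then. This tends to zero, so $\{x_k\}$ converges by Lemma 3.2.

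Let $z_{j'}$ and $z_j$ be consecutive accepted points. The jump to $z_j$ is no longer than $\sum_{i=j'}^{j-1}\|z_{i+1}-z_i\|$ plus the lengths of the intervening BFGS steps. Subadditivity of $t^p$ and Lemma 3.2 give (3.2) for $p\le1$, and hence for all $p>0$.

If some trial is infinite, the limit is stationary by (2.1). Otherwise every outer step is executed, and the limit has value at most $\lim_j f(z_j)=f^*$. □

For the local rate we add the customary conditions.

**Assumption 3.4** The iterates converge to a stationary point $x^*$ near which $f$ is $C^2$. The matrix $G_*=\nabla^2f(x^*)$ is positive definite, and $\|\nabla^2f(x)-G_*\|\le C\|x-x^*\|^\nu$ near $x^*$ for some $\nu>0$.

We use two known facts about BFGS with unit steps at such a point.

(F1) For each $\rho\in(0,1)$, if the starting point and the symmetric starting matrix are sufficiently close to $x^*$ and $G_*$, then the iteration is well defined until it reaches $x^*$, and each step multiplies the distance to $x^*$ by at most $\rho$ [16].

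(F2) If $B_0$ is positive definite, $s_i^Ty_i>0$ for all $i$, and $\sum_i\|y_i-G_*s_i\|/\|s_i\|<\infty$, then $\|(B_i-G_*)s_i\|/\|s_i\|\to0$ [17, Theorem 3.2]. If the iterates also converge to $x^*$, they do so Q-superlinearly [18].

**Theorem 3.5** Suppose that a run of Algorithm 1 satisfies Assumption 3.4. Then either it stops at $x^*$, or it ends in an infinite trial whose BFGS iterates converge Q-superlinearly.

**Proof** Suppose that the run does not stop and that all trials are finite. Since $g(x_k)\to0$, there are infinitely many trials. For large $m$, trial $m$ starts within $C4^{-m}$ of $x^*$, and its matrix $B_0$ tends to $G_*$ as $m\to\infty$.

Choose $\rho\le\frac12$ so small that, near $x^*$, reducing the distance to $x^*$ by the factor $\rho$ strictly decreases $f$. Local strong convexity gives $s_i^Ty_i>0$. By (F1), step $i$ of trial $m$ satisfies
$$\|s_i\|+\|g(x)\|\le C'4^{-m}2^{-i}.$$
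For large $m$, the test (2.1) therefore never fails, which is a contradiction.

Thus some trial is infinite. By (2.1), its $i$th iterate is within $O(2^{-i})$ of $x^*$. Hence $\|y_i-G_*s_i\|/\|s_i\|=O(2^{-\nu i})$, and (F2) applies. □

**Theorem 3.6** Under Assumption 3.1, the iterates of Algorithm 2 have nonincreasing values, converge to a stationary point, and satisfy $\operatorname{Var}_{n-1}<\infty$.

**Proof** Assume that the algorithm does not stop. The integers $R_j$ and $L_j$ are nondecreasing and bounded, so they reach final values $R$ and $L$. By density and continuity, $f\ge f(0)$ outside $(-R,R)^n$, and $\|g\|\le L$ on $[-R,R]^n$. Consider the run from the last restart onward.

We claim that
$$b\in Q,\qquad f(b)<\min_{\partial Q}f.\tag{3.3}$$
This holds at the restart because $f(b)<f(0)$, and step 2 preserves it. If $\Delta>0$, then (2.2) gives
$$f(\pi_Q(t'))\ge\tfrac12\big(f(z)+f(b)\big)>f(b)\quad\text{for }t'\in[t,t+\Delta]\cap[0,1].$$
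Since $f(b)$ never increases, we have $f>f(b)$ on all of $X(Q)$ once $t$ reaches 1. The boundary of the new cube lies in $\partial Q\cup X(Q)$, which proves (3.3). In particular, every minimizer of $f$ over a current cube is interior, and hence stationary.

**Case (i)** The cube changes infinitely often. The cubes shrink to a point $z^*$. Each contains a stationary point, so $g(z^*)=0$. Both $z$ and $b$ tend to $z^*$.

**Case (ii)** The cube is eventually fixed. Then $t$ converges, so $z$ tends to a point $z^*$ and $\Delta\to0$. The nets ensure that $f(b)\to\min_Qf$. Thus $z^*$ minimizes $f$ over $Q$ and is stationary.

In both cases, $z\to z^*$ and $f(z)-f(b)\to0$. If $x$ changes infinitely often, it tends to $z^*$.

Suppose instead that $x$ has a final value $\bar x$. After step 2 we always have $f(b)\le f(x)\le f(z)$. As $f(b)$ is nonincreasing, it must equal $f(\bar x)$ whenever $x=\bar x$. This fails at the restart, so $\bar x$ was accepted afterwards as a point $z$. From that moment $\Delta=0$, and therefore $\bar x=z^*$.

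Finally, $t$ is monotone within each cube. By (2.2), the points $z$ chosen in one cube $Q$, together with the first point of the next cube, satisfy $\operatorname{Var}_{n-1}^{1/(n-1)}\le C\operatorname{diam}Q$. By Minkowski's inequality, this quantity is subadditive under concatenation. The diameters halve, so the whole sequence of points $z$ has finite $(n-1)$-variation. Apart from repetitions and finitely many terms, $\{x_k\}$ is a subsequence of it. □

## 4 Impossibility Results

Fix a smooth $\sigma:\mathbb R\to[0,1]$ with $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$, and $\sigma'>0$ on $(0,1)$. Put
$$e(t)=\int_{-\infty}^t\sigma(u)\,du,\qquad F_0(x)=e(\|x\|-1).$$
Let $\mathcal C$ be the class of $C^1$ functions with $g(x)=x/\|x\|$ for $\|x\|\ge2$. Its members are coercive and have bounded, uniformly continuous gradients.

Call a method *weakly convergent* if (1.3) holds for every $f\in\mathcal C\cap C^\infty$. We construct hard functions while answering queries, following the resisting oracle principle [19].

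### 4.1 Length of the Iterates

A *disc* is a smoothly embedded closed $n$-ball in $\mathbb R^n$. We need two facts from [20, Chapters 2 and 8].

(T1) Two smoothly embedded closed balls of the same dimension, in a connected open set $U\subset\mathbb R^n$, are carried onto each other by a diffeomorphism with compact support in $U$. In particular, a smoothly embedded compact arc can be straightened, so it has arbitrarily small disc neighborhoods.

(T2) If $n\ge3$, every continuous map from a compact interval to $\mathbb R^n$ is a uniform limit of smooth embeddings.

Realizing an intersection of nested discs as a critical set is a known idea; see [21]. We need a version that works online.

**Lemma 4.1** Let $Z_0$ be the closed unit ball. Suppose that discs $Z_1,Z_2,\dots$ are presented successively, with $Z_i\subset\operatorname{int}Z_{i-1}$. One can construct $f\in\mathcal C\cap C^\infty$ whose stationary set is $S=\bigcap_iZ_i$, in such a way that its restriction to $\mathbb R^n\setminus Z_i$ depends only on $Z_0,\dots,Z_{i+1}$.

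**Proof** Let $D_i=\{x\mid\|x\|\le2^{-i}\}$ and $\Phi_0=\mathrm{id}$. Applying (T1) successively in $\operatorname{int}D_{i-1}$ gives diffeomorphisms $\Phi_i$ of $\mathbb R^n$ with $\Phi_i(Z_i)=D_i$ and $\Phi_i=\Phi_{i-1}$ outside $\operatorname{int}Z_{i-1}$. Set
$$h_l(t)=\sigma\Big(\frac{4^lt^2-1}{15}\Big)-1,\qquad f=F_0+\sum_{l\ge1}\lambda_lh_l(\|\Phi_l\|).$$
Choose $\lambda_l>0$ when $Z_l$ is presented, so that the $l$th term has $C^l$ norm at most $2^{-l}$. Then $f\in\mathcal C\cap C^\infty$. For $l\ge2$, the $l$th term vanishes outside $Z_{l-2}$. This gives the stated dependence.

Every term attains its minimum on $S$, so all points of $S$ are stationary. For $l\le i$, the maps $\Phi_l$ and $\Phi_i$ agree outside $Z_l$, and both send $Z_l$ onto $D_l$. For $l>i$, they agree outside $Z_i$. Consequently, outside $Z_i$,
$$f=\psi(\|\Phi_i\|),\qquad\psi(t)=e(t-1)+\sum_{l\ge1}\lambda_lh_l(t).$$
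The intervals $(2^{-l},2^{2-l})$, on which $h_l'>0$, together with $(1,\infty)$ cover $(0,\infty)$. Hence $\psi'>0$ on $(0,\infty)$, and $g\ne0$ outside every $Z_i$. □

The next lemma gives one long walk that survives many deletions. Following the large component is the strategy underlying havens in graph searching [22].

**Lemma 4.2** Let $\Gamma$ be the grid graph on $\{1,\dots,m\}^n$, $m\ge2$, and let $N=\lfloor m^{n-1}/(3n)\rfloor$. For every vertex sequence $(v_1,\dots,v_i)$ with $0\le i\le N$, there is a finite walk $W(v_1,\dots,v_i)$ with at least one edge that avoids $v_1,\dots,v_i$. These walks can be chosen so that, for $i\ge1$, $W(v_1,\dots,v_i)$ is a consecutive part of $W(v_1,\dots,v_{i-1})$.

**Proof** Join each ordered pair of vertices by the path that corrects the coordinates in order. If a given vertex lies on a given leg of such a path, then $n-1$ coordinates of the pair are determined. So each vertex lies on at most $nm^{n+1}$ paths.

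Deleting a set $T$ of at most $N$ vertices thus leaves at least $\frac23m^{2n}$ paths intact. Hence $\Gamma-T$ has a unique component $\Gamma_T$ with more than $m^n/2$ vertices. By uniqueness, $\Gamma_{T'}\subset\Gamma_T$ whenever $T\subset T'$ and $|T'|\le N$.

We define the walks by backward induction. For $i=N$, take any edge of $\Gamma_{\{v_1,\dots,v_N\}}$. For $i<N$, list the walks $W(v_1,\dots,v_i,v)$ for all vertices $v$, and join them by paths in $\Gamma_{\{v_1,\dots,v_i\}}$. □

**Theorem 4.3** Let $n\ge3$, and suppose that $\limsup_{t\downarrow0}\varphi(t)/t^{n-1}=\infty$. For every weakly convergent deterministic method with the full oracle, there is $f\in\mathcal C\cap C^\infty$ with exactly one stationary point on which $\operatorname{Var}_\varphi=\infty$.

**Proof** We present discs to Lemma 4.1 in stages. Each stage will add at least 1 to the variation.

Begin stage $r$ by presenting a ball of radius at most $1/r$ in the interior of the last disc. Choose a closed cube, of side $s$, in the interior of this ball. Place a grid $\Gamma$ in the cube, with spacing $h$ and $m=\lfloor s/h\rfloor$ vertices per side. For small $h$, the number $N$ of Lemma 4.2 is at least $c(s/h)^{n-1}$. We can therefore choose $h$ so that
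$$N\varphi(h/4)\ge1.\tag{4.1}$$

Parametrize the walk $W(\emptyset)$ by a polygonal path $w$ on a compact interval $I$. By (T2), there is a smooth embedding $\gamma$ of $I$ such that
$$\gamma(I)\text{ lies in the interior of the last disc},\qquad\max_I\|\gamma-w\|<h/8.\tag{4.2}$$
We maintain (4.2) through $N$ rounds.

At the start of round $i$, let $x$ be the current iterate and let $v_i$ be a grid vertex nearest to $x$. Replace $I$ by a subinterval corresponding to $W(v_1,\dots,v_i)$. Every point of an edge not incident to $v_i$ differs from $v_i$ by at least $h$ in some coordinate. In that coordinate, it differs from $x$ by at least $h/2$. Hence
$$\operatorname{dist}(x,w(I))\ge h/2.\tag{4.3}$$
The round lasts until the method declares an iterate at distance at least $h/4$ from $x$.

During the round, each query $A$ is handled as follows. The set $A-\gamma(I)$ is a smooth image of a set of dimension at most two, so it has measure zero in $\mathbb R^n$. A small translation of $\gamma$ therefore avoids $A$ and preserves (4.2). After this translation, present two further nested disc neighborhoods of $\gamma(I)$. Take them disjoint from $A$ and within distance $h/8$ of $w(I)$. By Lemma 4.1, $f$ is now determined near $A$, and we answer accordingly.

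Suppose that a round never ends. Lemma 4.1 then gives $f\in\mathcal C\cap C^\infty$ consistent with all answers, whose stationary points lie within $h/8$ of $w(I)$. The iterates remain in the closed ball of radius $h/4$ about $x$. By (4.3), this ball contains no stationary point. This contradicts (1.3).

Thus every round ends. The resulting function $f$ is consistent with all answers. Its stationary set is a single point, because the diameters of the discs tend to zero. By (4.1), the iterates that delimit the rounds contribute at least 1 to $\operatorname{Var}_\varphi$ in each stage. □

Combining Theorems 3.6 and 4.3 gives an exact criterion.

**Corollary 4.4** Consider deterministic methods with the full oracle that converge to a stationary point for every $f$ satisfying Assumption 3.1. For $n\ge3$, some such method guarantees $\operatorname{Var}_\varphi<\infty$ if and only if $\varphi(t)=O(t^{n-1})$ as $t\downarrow0$. For $n\ge2$, some such method guarantees finite length if and only if $n=2$. Both statements remain true if only $C^\infty$ functions are admitted.

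### 4.2 Convergence without Function Values

The next construction forces the iterates to alternate between the half-spaces
$$\Omega_\pm=\{x\mid\pm x^{(1)}>1/2\},$$
where $x^{(1)}$ is the first coordinate. As in [11], it exploits the fact that finitely many gradients say little about differences of values.

**Lemma 4.5** Let $Z\subset Y$ be nonempty compact convex sets, and let $U\supset Y$ be open. There is a smooth $\chi=\chi_{Z,Y,U}:\mathbb R^n\to[0,1]$ with zero set $Z$, equal to 1 outside $U$, such that
$$\nabla\chi(x)^T(x-a)\ge0\quad\text{for all }x\in\mathbb R^n,\ a\in Z.$$
The inequality is strict for $x\in Y\setminus Z$.

**Proof** Let $\{u_i\}$ be dense in the unit sphere. As in [23], the function
$$p_Z(x)=\sum_i2^{-i}e\big(u_i^Tx-\max_{y\in Z}u_i^Ty\big)$$
is smooth, convex and nonnegative, with zero set $Z$. The function $p_Y$ is coercive, so it is bounded away from zero outside $U$.

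For small $\delta>0$, the function $p=\delta p_Z+\delta^{-1}p_Y$ is therefore less than 1 on $Y$ and at least 1 outside $U$. Convexity gives $\nabla p(x)^T(x-a)\ge p(x)$ for $a\in Z$. Take $\chi=\sigma\circ p$. □

Call a triple $(F,Z,V)$ *admissible* if the following hold:

- $F\in\mathcal C\cap C^\infty$ is nonnegative, and its zero set $Z$ is compact and convex with nonempty interior;
- $V$ is open and convex, with $Z\subset V\subset\{\|x\|<2\}$, and $\nabla F\ne0$ outside $V$;
- $\nabla F(x)^T(x-a)>0$ for all $x\in V\setminus Z$ and $a\in Z$.

Let $P$ be the union of the points and lines queried so far. Let $P_0\subset P$ be the finite set on which gradients were requested. We always keep $P\cap Z=\emptyset$. Two functions are *consistent* if they have the same gradients on $P_0$ and induce the same ordering on $P$.

Given a closed ball $Z'\subset Z$ and $\lambda>0$, a *shrinking move* replaces $(F,Z,V)$ by
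$$(F+\lambda\chi_{Z',Z,V\setminus P},\ Z',\ V).$$
The new triple is admissible by Lemma 4.5. On $P$ and outside $V$, values increase by $\lambda$ and gradients are unchanged. In particular, the new function is consistent with $F$.

The key step reverses this shrinking at a small cost in the $C^1$ norm. It gives no control of the modulus of continuity of the gradient.

**Lemma 4.6** Let $(F,Z,V)$ be admissible, with $P\cap Z=\emptyset$. Let $t,\eta>0$ be such that $\{F\le t\}\subset V$ and $\|\nabla F\|<\eta$ on $\{F\le t\}$. Suppose that $Z$ lies in one of $\Omega_\pm$ and that $\{F<t\}$ meets the other. Then there is an admissible triple $(F^+,Z^+,V^+)$ such that

(i) $F^+$ is consistent with $F$, and $V^+\subset V\setminus P$;

(ii) $\operatorname{int}Z^+$ meets both half-spaces;

(iii) $\sup\|\nabla F^+-\nabla F\|\le4\eta$;

(iv) outside $V$, the difference $F^+-F$ is constant and $\nabla F^+=\nabla F$.

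**Proof** Choose $a\in\operatorname{int}Z$. Choose $b$ in the other half-space, with $F(b)<t$, so that the ray from $a$ through $b$ misses $P$. This excludes only finitely many proper affine subspaces, since lines are queried only when $n\ge3$.

Take a small closed ball $D\subset Z$ centered at $a$, and a thin closed circular cone $K'$ with apex $a$ around this ray. By compactness, they can be chosen so that
$$Y=\operatorname{conv}\big(D\cup(K'\cap\{F\le t\})\big)\subset V\setminus P.$$
Apply a shrinking move to $D$. Take $\lambda$ so small that the gradient changes by at most $\eta$, and that the hypotheses and the inequality $F(b)<t$ persist. We keep the name $F$ and the set $Y$. Now $Z=D$, and still $K'\cap\{F\le t\}\subset Y$.

Let $\kappa:\mathbb R^n\setminus\{a\}\to[0,1]$ be smooth and constant on rays from $a$. Choose it equal to 1 outside $K'$, and zero exactly on a narrower closed circular cone $K$ about the same ray.

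Pick $F(b)<t_0<t_1<t_2<t$ with $F(P_0)\cap[t_0,t_2]=\emptyset$, and set
$$\alpha(v)=\int_0^v\sigma\Big(\frac{u-t_0}{t_1-t_0}\Big)\,du.$$
For every $\delta>0$, there is a smooth $\beta:[0,\infty)\to[0,\delta]$ such that

- $\beta(0)=0$, and $0<\beta'\le1$ on $[0,t_1]$;
- $\beta'=1$ at each point of $F(P_0)\cap[0,t_0)$;
- $|\beta'|\le\frac12$ on $[t_1,t_2]$, and $\beta=0$ on $[t_2,\infty)$.

To obtain it, integrate a small positive constant plus finitely many narrow spikes, and multiply by a cutoff on $[t_1,t_2]$.

Define $G=\alpha(F)+\kappa\beta(F)$. It is smooth because $F=0$ near $a$. Its zero set is
$$Z'=D\cup(K\cap\{F\le t_0\})\subset Y,$$
and
$$\nabla G=c\,\nabla F+\beta(F)\nabla\kappa,\qquad c=\alpha'(F)+\kappa\beta'(F).$$
Here $0\le c\le2$, with $c=1$ where $F\ge t_2$, and $c>0$ outside $Z'$. Since $\nabla\kappa$ is bounded outside $D$, a small $\delta$ gives $\|\nabla G-\nabla F\|\le2\eta$. Since $\nabla\kappa(x)^T(x-a)=0$,
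$$\nabla G(x)^T(x-a)>0\quad\text{for }x\in V\setminus Z'.\tag{4.4}$$

Each point of $P$ lies outside $K'$ or has $F>t$. Therefore $G=(\alpha+\beta)\circ F$ near $P$. The function $\alpha+\beta$ is strictly increasing and has derivative 1 on $F(P_0)$. Thus $G$ is consistent with $F$.

By admissibility, $F$ is nondecreasing along the segment $[a,b]$. Hence this segment lies in $\operatorname{int}Z'$. Let $Z^+$ be its closed $\rho$-neighborhood and $V^+$ its open $2\rho$-neighborhood, with $\rho$ so small that $V^+\subset Z'$. Set
$$F^+=G+\lambda'\chi_{Z^+,Y,V\setminus P},$$
where $\lambda'>0$ is so small that the added gradient has norm at most $\eta$.

The zero set of $F^+$ is $Z^+$. By (4.4) and Lemma 4.5, $\nabla F^+(x)^T(x-a)>0$ on $V\setminus Z^+$. Outside $V$ we have $F>t$, which gives (iv), and so $\nabla F^+\ne0$ there. On $V^+$ we have $G=0$, so Lemma 4.5 gives the last condition of admissibility. Properties (i) and (ii) follow from the construction. Adding the three changes of gradient gives (iii). □

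**Theorem 4.7** Let $n\ge2$. For every weakly convergent deterministic method with the ordinal oracle, there is $f\in\mathcal C$ whose iterates visit both $\Omega_+$ and $\Omega_-$ infinitely often. In particular, no deterministic method with this oracle converges to a stationary point for every $f$ satisfying Assumption 3.1.

**Proof** Stage $r\ge1$ starts with an admissible triple $(F,Z,V)$ such that $V\cap P=\emptyset$ and $\operatorname{int}Z$ meets both half-spaces. For the first stage, take $F_0$, the closed unit ball, and the open ball of radius 2.

Let $\Omega=\Omega_+$ for even $r$ and $\Omega=\Omega_-$ for odd $r$. Since $\nabla F=0$ on $Z$, we can choose $t>0$ such that $\{F\le t\}\subset V$ and $\|\nabla F\|<2^{-r}$ on this set.

When the $i$th query of the stage arrives, apply a shrinking move to a ball in $Z\cap\Omega$ that misses the query. Make the $C^i$ norm of the added term at most $2^{-i-1}\min\{t,2^{-r}\}$. Answer using the new function, and add the query to $P$. The stage ends when the method declares an iterate in $\Omega$.

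Suppose that the stage never ends. The functions then converge to some $f\in\mathcal C\cap C^\infty$ consistent with all answers. Take a point $a$ common to all the shrinking balls. Every added term is nondecreasing along rays from $a$, and gradients outside $V$ are unchanged. Hence all stationary points of $f$ lie in the first of these balls, which is contained in $\Omega$. As $f\in\mathcal C$, its gradient is bounded away from zero outside $\Omega$. This contradicts (1.3).

So the stage ends. At that time, $\{F\le t\}\subset V$ and $\|\nabla F\|<2^{1-r}$ on this set. Also $F<t$ on the zero set with which the stage began. Apply Lemma 4.6 with $\eta=2^{1-r}$ to obtain the triple for the next stage.

The total change of gradient in stage $r$ is at most $9\cdot2^{-r}$. After subtracting constants, the functions therefore converge in $C^1$ to some $f\in\mathcal C$.

All queries of the first $r$ stages lie outside the set $V$ of stage $r+1$. Outside that set, later moves only add constants and leave gradients unchanged. Thus $f$ is consistent with every answer. Its iterates visit $\Omega_+$ and $\Omega_-$ in alternate stages. □

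**Corollary 4.8** Let $n\ge2$. No deterministic algorithm using point evaluations produces a sequence converging to a fixed point for every continuous self-map of a closed $n$-ball.

**Proof** Let $\Pi$ be the projection onto the ball of radius 2. For $f\in\mathcal C$, the fixed points of $x\mapsto\Pi(x-g(x))$ are exactly the stationary points of $f$. Such an algorithm would therefore contradict Theorem 4.7. □

## 5 Conclusions

For $n\ge2$ and under Assumption 3.1, the guarantees established above are as follows. Convergence always means convergence to a stationary point.

| Oracle | Regularity of $g$ | Deterministic methods | Randomized methods (almost surely) |
|---|---|---|---|
| Full | Continuous, or even $C^\infty$ | Convergence; finite length if and only if $n=2$ | Convergence with finite length |
| Ordinal | Locally Hölder | Convergence; no guarantee of finite length if $n\ge3$ | Convergence with finite length |
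| Ordinal | Continuous | No guarantee of convergence | Convergence with finite length |

The aims of [1] can therefore be met together: descent, a single stationary limit without a Lipschitz gradient, and a superlinear BFGS phase under Assumption 3.4. A single limit, however, cannot be guaranteed by deterministic use of gradients and comparisons alone. In dimension three and above, no deterministic update, projection or line search in these models can guarantee the finite length conclusion of KL theory for all smooth functions. We have not studied the evaluation cost of a finite length guarantee, and we report no numerical experiments.
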